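# On the Entropy Threshold for Root-$n$ Inference on the Minimum Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a loss class is Donsker, the minimum empirical risk (MER) estimates the minimum expected risk at rate $n^{-1/2}$. We determine how much metric entropy is compatible with this rate when any procedure may replace the MER. Consider IID data and bounded losses, and let $H$ be the limiting $\mathcal L^2$ entropy of the near-minimizers of the expected risk. We prove that confidence intervals of length $O_P(n^{-1/2})$, with locally uniform coverage above one half, can exist only if
$$\int_0^1\exp\Big\{-\frac{C}{\epsilon^4H(\epsilon)}\Big\}\frac{d\epsilon}{\epsilon}<\infty\quad\text{for some }C.$$
The condition is sharp. For every non-increasing $H$ that satisfies it, we construct a class of randomized classifiers with entropy at least $H$ at all small scales, whose minimum risk can be estimated at rate $n^{-1/2}$ uniformly over the conditional law of the label. The threshold is thus of order $\epsilon^{-4}/\log\log(1/\epsilon)$, whereas Donsker classes have entropy $o(\epsilon^{-2})$. In our example at the threshold, the MER has error at least of order $(n\log\log n)^{-1/4}$. We also give finite-sample lower bounds for testing and model selection.

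## 1. Introduction

A basic measure of the quality of a model is its minimum expected risk $\psi^*=\inf_{x\in\mathcal X}\mathbb E\,l(x,Z)$. The usual estimator of this quantity is the minimum empirical risk (MER),
$$\hat\psi_n=\inf_{x\in\mathcal X}\frac1n\sum_{i=1}^n l(x,Z_i).$$

Shapiro (1991) found the limit of $\sqrt n(\hat\psi_n-\psi^*)$ for Lipschitz losses on compact Euclidean sets. Westerhout et al. (2024) removed the smoothness and dimension restrictions, and derived confidence intervals, tests and model selection rules. Their theory allows many minimizers, or none. Its remaining requirement is a uniform limit theorem, which at rate $\sqrt n$ and for IID data is the Donsker property. By Sudakov's minoration, this confines the theory to classes of entropy $o(\epsilon^{-2})$ (Ledoux & Talagrand, 1991, Ch. 3). We ask how far the restriction can be relaxed by using other statistics.

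Particular cases of this question are well studied. For linear losses the minimum risk is often the negative of a norm. Rates for testing or estimating specific norms appear in Ingster & Suslina (2003), Lepski et al. (1999), Cai & Low (2011) and Valiant & Valiant (2017). The exponent four is familiar from quadratic problems, such as the smoothness threshold $1/4$ of Bickel & Ritov (1988), and an iterated logarithm arises in adaptive testing (Spokoiny, 1996). Kong & Valiant (2018) showed that, in linear models, the best risk can be estimated from fewer data than are needed for learning.

Less is known for general classes. Mutreja & Shafer (2023) and Bun et al. (2026) give lower bounds involving the square root of the VC dimension for related verification and testing problems, under a worst-case distribution. Yang & Yuan (2026) develop a local minimax theory for linear stochastic programs, in which the target is the decision rather than the optimal value. The closest work is Jia & Polyanskiy (2025). In the Gaussian sequence model with Euclidean separation, they bound the complexity of testing from below by the square root of that of estimation, and hence by entropy. Their bound holds for compact, convex, orthosymmetric sets, up to logarithmic factors. Our bound concerns the separation defined by an arbitrary bounded loss class. It needs no convexity or symmetry, loses no logarithm, and accounts for all scales jointly, as an exact threshold requires.

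The paper makes three contributions.

1. For IID data and bounded losses, we prove that locally uniform root-$n$ inference forces the entropy of the near-minimizers to pass an integral test.
2. We show that every entropy profile passing the test is met or exceeded by a class that admits a uniformly root-$n$ estimator.
3. We prove a finite-sample form of the lower bound and apply it to the limit law of the MER and to model selection.

## 2. Formal problem setup

Throughout, the data are IID on a measurable space $\mathcal Z$, the set $\mathcal X$ is non-empty, and $l:\mathcal X\times\mathcal Z\to[0,1]$ is measurable in its second argument. For a law $Q$, write $Qh=\int h\,dQ$ and
$$\psi(Q)=\inf_{x\in\mathcal X}Q\,l(x,\cdot).$$
Fix a law $P$. Put $f(x)=P\,l(x,\cdot)$, $\psi^*=\psi(P)$ and $g_x=l(x,\cdot)-f(x)$. The $\delta$-minimizers and minimizers are
$$\mathcal S^\delta=\{x:f(x)\le\psi^*+\delta\},\qquad \mathcal S=\mathcal S^0 .$$

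A constant estimator is exact at $P$, so a lower bound must require validity at nearby laws. Write $P_\theta=(1+\theta)P$ and
$$\mathcal Q(a)=\{P_\theta:\ P\theta=0,\ \|\theta\|_\infty\le\min(a,1)\}.$$
Thus $\mathcal Q(1)$ consists of all laws with $dQ/dP\le2$. Let $\mathcal Q_0(a)\subseteq\mathcal Q(a)$ consist of the laws for which $\theta$ lies in the linear span of $\{g_x:x\in\mathcal X\}$. Procedures may be randomized and may depend on $P$. A test is a measurable map $\phi:\mathcal Z^n\to[0,1]$.

## 3. Technical preliminaries

**Notation.** The norm and inner product of $\mathcal L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. On $\mathbb R^d$ we use $|\cdot|_p$ and $u\cdot v$. We write $[M]=\{1,\dots,M\}$, $\mathrm{KL}$ for Kullback–Leibler divergence and $I$ for mutual information. The positive constants $c,C$ may change between occurrences.

**Entropy.** Let $N(\epsilon,\mathcal A)$ be the least number of closed balls of radius $\epsilon$ in $\mathcal L^2(P)$ that cover $\{g_x:x\in\mathcal A\}$. Define
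$$H^*(\epsilon)=\lim_{\delta\searrow0}\log N(\epsilon,\mathcal S^\delta).$$
This is at least the entropy of $\mathcal S$, and it remains meaningful when $\mathcal S$ is empty.

**Admissible profiles.** Call a non-increasing $H:(0,1]\to[0,\infty]$ *admissible* if
$$\int_0^1\exp\Big\{-\frac{C}{\epsilon^4H(\epsilon)}\Big\}\frac{d\epsilon}{\epsilon}<\infty\quad\text{for some }C,\tag{1}$$
where $e^{-C/0}=0$ and $e^{-C/\infty}=1$. Comparison on dyadic intervals shows that (1) is equivalent to
$$\sum_{j\ge1}\exp\{-C\,16^j/H(2^{-j})\}<\infty\quad\text{for some }C.\tag{2}$$
Admissibility is unaffected by rescaling $\epsilon$. An admissible $H$ is finite and satisfies
$$\lim_{\epsilon\to0}\epsilon^4H(\epsilon)=0,\qquad \liminf_{\epsilon\to0}\epsilon^4H(\epsilon)\log\log(1/\epsilon)<\infty .$$
The profile $H_{\rm c}(\epsilon)=\epsilon^{-4}/\log\log(e^e/\epsilon)$ is admissible, with any $C>1$.

**Inequalities.** Besides standard properties of $\mathrm{KL}$ and $I$ (Cover & Thomas, 2006), we use the Fuk–Nagaev inequality (Nagaev, 1979, Cor. 1.8).

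**Fact 3.1.** *For independent centered variables $X_i$ and $y>0$, with universal constants,*
$$\mathbb P\Big(\Big|\sum X_i\Big|>y\Big)\le2\exp\Big\{-\frac{cy^2}{\sum\mathbb EX_i^2}\Big\}+\frac{C\sum\mathbb EX_i^4}{y^4}.$$

## 4. Main results

Our baseline is the following result of Westerhout et al. (2024, Cor. 4.5 and Fact 4.6). Let $N_{[]}(\epsilon)$ be the $\mathcal L^2(P)$ bracketing number of the loss class, and let $F$ be the centered Gaussian process with covariance $\langle g_x,g_{x'}\rangle$.

**Fact 4.1.** *If $\int_0^1\sqrt{\log N_{[]}(\epsilon)}\,d\epsilon<\infty$, then under $P$,*
$$\sqrt n(\hat\psi_n-\psi^*)\rightsquigarrow F^*:=\lim_{\delta\searrow0}\inf_{\mathcal S^\delta}F .$$

We consider three forms of root-$n$ inference.

**R1** There are estimators $\tilde\psi_n$ with
$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{Q\in\mathcal Q(1)}Q^n\big(\sqrt n\,|\tilde\psi_n-\psi(Q)|>t\big)=0.$$

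**R2** For some $\alpha<1/2$, there are intervals $\mathcal C_n$, of length $O_P(n^{-1/2})$ under $P$, such that for every $A>0$,
$$\liminf_{n\to\infty}\inf_{Q\in\mathcal Q(A/\sqrt n)}Q^n(\psi(Q)\in\mathcal C_n)\ge1-\alpha .$$

**R3** There are $r>0$, $p<q$ and tests $\phi_n$ with the following property. For every $A>0$ and all sufficiently large $n$, we have $P^n\phi_n\le p$, and $Q^n\phi_n\ge q$ for all $Q\in\mathcal Q(A/\sqrt n)$ with $\psi(Q)\le\psi^*-r/\sqrt n$.

R1 implies R2, using the intervals $\tilde\psi_n\pm t/\sqrt n$. R2 implies R3: take $\alpha<p<q<1-\alpha$ and $r$ large, and reject when $\inf\mathcal C_n\le\psi^*-r/\sqrt n$.

Under the hypothesis of Fact 4.1, the MER, if measurable, satisfies R1. Indeed, passing to $Q\in\mathcal Q(1)$ enlarges brackets by at most a factor $\sqrt2$, so the bracketing maximal inequality (van der Vaart, 1998, Cor. 19.35) applies uniformly.

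Our lower bound needs only the weakest property, and our construction attains the strongest.

**Theorem 4.2.** *If R3 holds, then $H^*$ is admissible. This remains true with $\mathcal Q_0$ in place of $\mathcal Q$ in R3.*

For the converse, consider *classification*. Here $Z=(U,Y)$ with $Y=\pm1$, each hypothesis is a function $x$ of $U$ with values in $[-1,1]$, and
$$l(x,Z)=\{1-Yx(U)\}/2 .\tag{3}$$
This is the error probability of the rule that predicts $+1$ with probability $\{1+x(U)\}/2$.

**Theorem 4.3.** *Under $P$, let $U$ be uniform on $[0,1)$ and let $Y$ be an independent fair sign. For every admissible $H$, there is a class $\mathcal X$ with loss (3) such that R1 holds and $H^*(\epsilon)\ge H(\epsilon)$ for all $\epsilon\le1/32$.*

When the labels are pure noise, every classifier is a minimizer. The restriction then falls on the whole class.

**Corollary 4.4.** *Fix a covariate law $P_U$ and a class $\mathcal X$ with loss (3). Suppose the limit in R1 holds with the supremum taken over all conditional laws of $Y$ given $U$. Then the $\mathcal L^2(P_U)$ entropy of $\mathcal X$ is admissible. Conversely, for uniform $P_U$, every admissible profile is dominated near zero by the entropy of such a class.*

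At the threshold, the MER can be slower than the best estimator by almost a factor $n^{1/4}$.

**Corollary 4.5.** *For the class constructed in Theorem 4.3 with $H=H_{\rm c}$, R1 holds, but*
$$P^n\big(\psi^*-\hat\psi_n\ge c(n\log\log n)^{-1/4}\big)\to1 .$$

Admissibility is not sufficient for a given class. In fact, a standard second moment argument shows that no procedure can weaken the integral in Fact 4.1 as a sufficient condition.

**Proposition 4.6.** *Let $H:(0,1]\to[0,\infty)$ be non-increasing with $\int_0^1\sqrt H=\infty$. There are a law and a loss class with $\log N_{[]}\le H$ for which R3 fails.*

Thus the integral in Fact 4.1 describes when an entropy bound guarantees root-$n$ inference, and (1) describes when it rules such inference out.

## 5. Statistical inference

Theorem 4.2 follows from a finite-sample inequality. All constants in this section are universal.

**Theorem 5.1.** *Let $n,J\in\mathbb N$ and $0<\Delta\le4^{-J}/128$. Suppose a test $\phi$ satisfies $P^n\phi\le10^{-4}$, and $Q^n\phi\ge1/2$ for all $Q\in\mathcal Q_0(32\cdot4^J\Delta)$ with $\psi(Q)\le\psi^*-\Delta$. Then*
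$$\sum_{j=1}^J\exp\Big\{-\frac{C_0\,n^2\Delta^4\,16^j}{\log N(2^{-j},\mathcal S^\Delta)}\Big\}\le\frac12 .\tag{4}$$

Keeping one term gives a Sudakov-type inequality with a fourth root.

**Corollary 5.2.** *Let $\Delta>0$. Suppose $P^n\phi\le10^{-4}$, and $Q^n\phi\ge1/2$ for all $Q\in\mathcal Q(1)$ with $\psi(Q)\le\psi^*-\Delta$. Then, for every $\epsilon\in(0,1]$,*
$$\Delta\ge c\min\Big\{\epsilon^2,\ \frac{\epsilon\,\{\log N(\epsilon,\mathcal S^\Delta)\}^{1/4}}{\sqrt n}\Big\}.$$

**The limit law of the MER.** Even where Fact 4.1 applies, another procedure may resolve changes in $\psi$ that are much smaller than the asymptotic bias $|\mathbb EF^*|/\sqrt n$. For finite classes we can identify the largest possible gain.

**Corollary 5.3.** *If $\mathcal X$ is finite and R3 holds with $(p,q)=(1/4,3/4)$, then*
$$|\mathbb EF^*|\le Cr(\log|\mathcal S|)^{1/4}.$$
*For every integer $d\ge16$, this order is attained by a class with $|\mathcal S|=2^d$.*

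**Model selection.** The next bound applies to every selection rule, including the penalized rules of Westerhout et al. (2024, Prop. 5.5).

**Corollary 5.4.** *Let $x_0\in\mathcal S$. Suppose a rule for choosing between $\{x_0\}$ and $\mathcal X$ selects $\{x_0\}$ with $P^n$-probability at least $1-10^{-4}$. For every $\epsilon\in(0,1]$, there is a $Q\in\mathcal Q(1)$ under which it selects $\{x_0\}$ with probability above $1/2$, although*
$$Q\,l(x_0,\cdot)-\psi(Q)\ge c\min\{\epsilon^2,\ \epsilon H^*(\epsilon)^{1/4}/\sqrt n\}.$$

## 6. Conclusion

For bounded losses and IID data, replacing the MER can extend locally uniform root-$n$ inference to near-minimizers of entropy $\epsilon^{-4}/\log\log(1/\epsilon)$, and (1) gives the exact limit. Between the two integral conditions, the answer depends on more than entropy, and a criterion for individual classes remains open. Our construction uses randomized classifiers. We do not know whether deterministic classifiers can attain the same threshold under R1.

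## A. Proofs

### A.1. Theorem 5.1

We first turn a packing at one scale into a random alternative. A random element of the packing is partly revealed through an auxiliary experiment, and its posterior residual becomes the perturbation of $P$. Conditioning on a random number of observations is the pinning device of Montanari (2008) and Raghavendra & Tan (2012); see also Gavalakis & Kontoyiannis (2021). An additional Gaussian observation makes the residual sub-Gaussian, through an identity used by Guo et al. (2011). This will allow us to combine different scales.

**Lemma A.1.** *Let $\Delta,\epsilon>0$ satisfy $\lambda:=64\Delta/\epsilon^2\le1/2$. Let $x_0,\dots,x_M\in\mathcal S^\Delta$ with $M\ge2$, and write $g_v=g_{x_v}$. Assume that $\|g_v-g_0\|\le2\epsilon$ and $\|g_v-g_w\|>\epsilon$ for distinct $v,w\in[M]$. Put $h=\log M$ and $\tau=n\lambda^2\epsilon^2$. There is a random $\theta\in\operatorname{span}\{g_1,\dots,g_M\}$, with $\|\theta\|_\infty\le\lambda/2$ and $n\|\theta\|^2\le\tau$, such that:*

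*(a) $\mathbb P\{\psi(P_\theta)\le\psi^*-\Delta\}\ge1/8$;*

*(b) $\mathrm{KL}(\mathbb EP_\theta^n\,\|\,P^n)\le216\,\tau^2/h$;*

*(c) $\mathbb E\exp(n\langle\theta,w\rangle)\le\exp(3\tau n\|w\|^2/h)$ for all $w\in\mathcal L^2(P)$.*

*Proof.* Let $V$ be uniform on $[M]$. Let $\Gamma$ be an independent standard Gaussian vector in $\operatorname{span}\{g_0,\dots,g_M\}\subset\mathcal L^2(P)$, and put
$$W_0=\sqrt s\,g_V+\Gamma,\qquad s=h/(24\epsilon^2).$$
Let $R_v$ be the law of $(Z,B)$, where $Z\sim P$, $B=\pm1$ and $\mathbb E(B|Z)=\lambda g_v(Z)$. Given $(V,\Gamma)$, draw $W_1,W_2,\dots$ independently from $R_V$. Write
$$W^k=(W_0,\dots,W_k),\qquad\pi_k(v)=\mathbb P(V=v|W^k),\qquad\bar g_k=\sum_v\pi_k(v)g_v .$$
Put $K=1+\lfloor h/(72\lambda^2\epsilon^2)\rfloor$. Independently of everything else, draw $k$ uniformly from $\{0,\dots,K-1\}$ and a fair sign $\sigma$. Define
$$\theta=\sigma\lambda(g_V-\bar g_k)/4 .$$
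The two norm bounds follow from $|g_v|\le1$ and $\|g_V-\bar g_k\|\le4\epsilon$. Below, $k$ is held fixed until we average over it.

Mutual information is at most the average divergence from any fixed reference law. Therefore
$$I(V;W_0)\le\frac s2\,\mathbb E\|g_V-g_0\|^2\le\frac h{12}.$$
Bounding $\mathrm{KL}$ by the $\chi^2$ divergence, we also have, for every $k\ge0$,
$$I_k:=I(V;W_{k+1}|W^k)\le\max_v\mathrm{KL}(R_v\|R_0)\le\max_vP\frac{\lambda^2(g_v-g_0)^2}{1-\lambda^2g_0^2}\le6\lambda^2\epsilon^2 .\tag{5}$$
The chain rule now gives $I(V;W^k)\le h/6$ for $k<K$.

*Part (a).* If $V$ could be recovered from $W^k$ with error probability at most $1/4$, Fano's inequality would give
$$I(V;W^k)\ge\log M-0.563-\tfrac14\log(M-1)>h/6 .$$
The last inequality is immediate for $M=2$, and follows from $\frac7{12}\log3>0.563$ for $M\ge3$. Such recovery is therefore impossible.

Put $\xi=g_V-\bar g_k$. When $\|\xi\|\le\epsilon/2$, the packing point nearest to $\bar g_k$ is $g_V$. Hence $\|\xi\|>\epsilon/2$ with probability at least $1/4$. Bounding the infimum first by its value at $x_V$, and then by a $\pi_k$-average, gives
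$$\psi(P_{-\lambda\xi/4})\le\psi^*+\Delta-\frac\lambda4\langle g_V,\xi\rangle,\qquad\psi(P_{\lambda\xi/4})\le\psi^*+\Delta+\frac\lambda4\langle\bar g_k,\xi\rangle .$$
The average of the right-hand sides is $\psi^*+\Delta-\lambda\|\xi\|^2/8$. This is below $\psi^*-\Delta$ when $\|\xi\|>\epsilon/2$, so at least one of the two signs then succeeds. This proves (a).

*Part (b).* Let $\bar R_k=\sum_v\pi_k(v)R_v$. Then
$$nI_k=\mathbb E\,\mathrm{KL}(R_V^n\|\bar R_k^n)=I(V;W_{k+1},\dots,W_{k+n}|W^k)+\mathbb E\,\mathrm{KL}\Big(\sum_v\pi_k(v)R_v^n\,\Big\|\,\bar R_k^n\Big).$$
By the chain rule, the last term equals $\sum_{i=0}^{n-1}(I_k-I_{k+i})$. By telescoping and (5), its average over $k<K$ is at most
$$\frac1K\sum_{i=0}^{n-1}6i\lambda^2\epsilon^2\le\frac{3n^2\lambda^2\epsilon^2}K\le\frac{216\,\tau^2}h .\tag{6}$$

Given $(k,\sigma,W^k)$, consider the following Markov kernel. On input $(z,b)$, it returns $z$ with probability
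$$\tfrac12+\tfrac\sigma4\{b-\lambda\bar g_k(z)\}\in[\tfrac18,\tfrac78],$$
and otherwise returns a fresh draw from $P$. Under $R_v$, the total retention probability is $1/2$, since $Pg_v=P\bar g_k=0$. The output therefore has $P$-density $1+\sigma\lambda(g_v-\bar g_k)/4$.

Applied coordinatewise, the kernel sends $\sum_v\pi_k(v)R_v^n$ to $\mathbb E(P_\theta^n|k,\sigma,W^k)$, and sends $\bar R_k^n$ to $P^n$. Data processing, convexity of $\mathrm{KL}$ and (6) give (b).

*Part (c).* Since $W_0$ is observed,
$$g_V-\bar g_k=\{\mathbb E(\Gamma|W^k)-\Gamma\}/\sqrt s .$$
The Cauchy–Schwarz and conditional Jensen inequalities give
$$\mathbb Ee^{\langle w,g_V-\bar g_k\rangle}\le\big(\mathbb Ee^{2\langle w,\Gamma\rangle/\sqrt s}\ \mathbb Ee^{-2\langle w,\Gamma\rangle/\sqrt s}\big)^{1/2}\le e^{2\|w\|^2/s}.$$
Replace $w$ by $\sigma n\lambda w/4$ and average over $k$ and $\sigma$. □

We now prove the theorem. Let $\mathcal G=\{g_x:x\in\mathcal S^\Delta\}$. For $j\in[J]$, consider subsets of $\mathcal G$ that have pairwise distances above $2^{-j}$ and lie in a closed ball of radius $2^{1-j}$ centered in $\mathcal G$. Let $M_j$ be the supremum of their cardinalities. Put
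$$\tau_j=2^{12}n\Delta^24^j,\qquad\gamma_j=\tau_j^2/\log M_j,$$
with $\gamma_j=\infty$ when $M_j=1$.

**Step 1: one scale.** Apply Lemma A.1, with $\epsilon=2^{-j}$, to such a subset of finite size $M\ge2$. Then $\tau=\tau_j$ and $P_\theta\in\mathcal Q_0(32\cdot4^J\Delta)$. By (a), $\mathbb EP_\theta^n\phi\ge1/16$. Pinsker's inequality and (b) give
$$216\,\tau_j^2/\log M\ge2(1/16-10^{-4})^2 .$$
Hence $M_j<\infty$, and $\gamma_j\ge\gamma_0$ for a universal $\gamma_0>0$.

Whenever $M_j\ge2$, let $\theta_j$ come from a subset of size $M_j$, independently across $j$. Let $L_j$ be the $P^n$-density of $\mathbb EP_{\theta_j}^n$.

**Step 2: counting scales.** Fix $\gamma\ge\gamma_0$ and put $t=32(216\gamma+1)$. Let $\mathcal J$ consist of the indices with $\gamma_j\le\gamma$ in one residue class modulo $\lceil3\gamma\rceil$. For $i<j$ in $\mathcal J$, part (c) and $n\|\theta_i\|^2\le\tau_i$ give
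$$P^n(L_iL_j)=\mathbb E(1+\langle\theta_i,\theta_j\rangle)^n\le\mathbb Ee^{n\langle\theta_i,\theta_j\rangle}\le\exp(3\gamma_j4^{i-j})\le e .$$
For $j\in\mathcal J$, put $\tilde L_j=L_j1\{L_j\le e^t\}$. Part (b) and $y\log y\ge-1$ imply
$$P^n(L_j-\tilde L_j)\le(216\gamma+1)/t=1/32 .$$
Thus $P^n(\phi\tilde L_j)\ge1/32$. Also $P^n\tilde L_j^2\le e^t$. By Cauchy–Schwarz,
$$\frac{|\mathcal J|}{32}\le P^n\Big(\phi\sum_{j\in\mathcal J}\tilde L_j\Big)\le10^{-2}\big(|\mathcal J|e^t+e|\mathcal J|^2\big)^{1/2}.$$
Since $10^4/1024-e>1$, this forces $|\mathcal J|\le e^t$. Summing over residue classes gives
$$\#\{j:\gamma_j\le\gamma\}\le\lceil3\gamma\rceil e^t\le e^{C_1\gamma}\qquad(\gamma\ge\gamma_0),$$
with $C_1$ universal. For a sufficiently large universal $C_2$, it follows that
$$\sum_je^{-C_2\gamma_j}\le\int_{\gamma_0}^\infty C_2e^{-(C_2-C_1)\gamma}\,d\gamma\le\frac14 .\tag{7}$$

**Step 3: covering numbers.** Let $N_j$ be the least number of closed balls of radius $2^{-j}$, centered in $\mathcal G$, that cover $\mathcal G$. We have $N_0=1$, because $\|g_x\|\le1/2$. Taking a maximal packing inside each ball gives $N_j\le N_{j-1}M_j$. Hence
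$$\frac{\log N_j}{\tau_j^2}\le\sum_{i=1}^j\frac{16^{i-j}}{\gamma_i}\le2\max_{i\le j}\frac{8^{i-j}}{\gamma_i}.$$
Writing $y_i=e^{-C_2\gamma_i}\le1/4$, we obtain from (7) that
$$\sum_{j=1}^J\exp\Big\{-\frac{2C_2\tau_j^2}{\log N_j}\Big\}\le\sum_i\sum_{m\ge0}y_i^{8^m}\le2\sum_iy_i\le\frac12 .$$
Since $N(2^{-j},\mathcal S^\Delta)\le N_j$, this proves (4) with $C_0=2^{25}C_2$. □

### A.2. Theorem 4.2

Choose an integer $k$ with $e^{-k(q-p)^2/2}\le10^{-4}$. Apply $\phi_n$ to $k$ independent samples, and reject when the average exceeds $(p+q)/2$. Fix $J$, and take $\Delta=r/\sqrt n$ and $A=32\cdot4^Jr$. By Hoeffding's inequality, for large $n$ this test satisfies the hypotheses of Theorem 5.1 with sample size $kn$.

We have $(kn)^2\Delta^4=k^2r^4$ and $H^*\le\log N(\cdot,\mathcal S^\Delta)$. Since $J$ is arbitrary,
$$\sum_{j\ge1}\exp\{-C_0k^2r^4\,16^j/H^*(2^{-j})\}\le1/2 .\tag{8}$$
This is (2). Only alternatives in $\mathcal Q_0$ were used. □

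### A.3. Theorem 4.3

The class is a union of finite-dimensional blocks. Each block is the dual ball of a norm that interpolates between $\ell_1$ and $\ell_2$, a variant of the $K$-functional used by Montgomery-Smith (1990). The $\ell_1$ part keeps the losses bounded, and the $\ell_2$ part makes the norm easy to estimate.

**One block.** Fix $d\in\mathbb N$ and $\epsilon\in(0,1/2]$. Put $\kappa^2=\epsilon^2d$ and $b=\epsilon^4d$. For $m\in\mathbb R^d$, with $0/0=0$, define
$$T(m)=\min_{\rho\ge0}A_m(\rho),\qquad A_m(\rho)=\kappa^2\rho+\sum_{i=1}^d\frac{m_i^2}{\rho+|m_i|}.$$
Each summand is the perspective of the convex function $y^2/(1+|y|)$. Hence $T$ is convex, even and positively homogeneous. Moreover,
$$\epsilon|m|_1\le T(m)\le\min\{|m|_1,\ 2\kappa|m|_2\}.\tag{9}$$
For the upper bounds, take $\rho=0$ and $\rho=|m|_2/\kappa$. For the lower bound, note that $\epsilon^2\rho+y^2/(\rho+|y|)$ is at least $|y|/2$ when $|y|\ge\rho$. Otherwise it is at least $\epsilon^2\rho+y^2/(2\rho)\ge\epsilon|y|$.

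It follows that $T(m)=\max_{x\in\mathcal K}x\cdot m$ for a compact convex set $\mathcal K$ with
$$[-\epsilon,\epsilon]^d\subseteq\mathcal K\subseteq[-1,1]^d .$$
Partition $[0,1)$ into equal intervals $\mathcal I_1,\dots,\mathcal I_d$, and identify $x\in\mathcal K$ with the step function equal to $x_i$ on $\mathcal I_i$. With $\mu_i=\mathbb E_Q[Y1\{U\in\mathcal I_i\}]$, the minimum risk over $\mathcal K$ is $\{1-T(\mu)\}/2$.

Take three independent samples from $Q$, each of Poisson size with mean $\nu$. Let $D_i,D_i',D_i''$ be their label sums in $\mathcal I_i$. Put $\rho_0=\sqrt\nu/\kappa^2$ and define
$$\hat T=\min_{\rho\in\{\rho_0,2\rho_0,\dots\}}\hat A(\rho),\qquad\hat A(\rho)=\kappa^2\rho+\sum_{i=1}^d\frac{D_iD_i'}{\rho+|D_i''|}.$$

**Lemma A.2.** *Suppose that $Q\in\mathcal Q(1)$, $b\le\bar b$ and $\nu\epsilon^2\ge1$. Put $\omega=\epsilon^2+1/(\nu\epsilon^2)$. With constants depending only on $\bar b$, for all $t\ge1$,*
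$$\mathbb P\big(|\hat T-\nu T(\mu)|>Ct\sqrt\nu\big)\le C\big(e^{-ct^2/b}+\omega/t^2\big).$$

*Proof.* Call a random variable *small* if it obeys a tail bound of this form. The sum of a fixed number of small variables is small. By Chebyshev's inequality, so is any variable with mean $O(\sqrt\nu)$ and variance $O(\omega\nu)$.

Put $m=\nu\mu$ and $\sigma^2=2\nu/d$. Let $\xi=D-m$, $\xi'=D'-m$, $\xi''=D''-m$ and $\eta=\xi+\xi'$. All coordinates of $\xi,\xi',\xi''$ are independent. Each is a centered difference of independent Poisson variables, whose second and fourth cumulants equal $\nu Q(U\in\mathcal I_i)\le\sigma^2$. Its fourth moment is thus at most $3\sigma^4+\sigma^2$. We use the identities
$$\sigma^2=2b\rho_0^2,\qquad\kappa^2\sigma=\sqrt{2b\nu},\qquad\kappa^2\sigma^2=2\epsilon^2\nu,\qquad\kappa^2=b/\epsilon^2 .\tag{10}$$
For a grid point $\rho$, put $a_i=\rho+|D_i''|$ and $v_i=m_i/a_i$. Then
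$$\hat A(\rho)=\kappa^2\rho+\sum_i\frac{m_i^2}{a_i}+v\cdot\eta+G_\rho,\qquad G_\rho=\sum_i\frac{\xi_i\xi_i'}{a_i}.\tag{11}$$

**Step 1: the quadratic term.** Condition on $D''$ and let $\rho=k\rho_0$. The summands of $G_\rho$ are independent and centered. Their second moments sum to at most $d\sigma^4/\rho^2=4b\nu/k^2$. Their fourth moments sum to at most
$$\frac{d(3\sigma^4+\sigma^2)^2}{\rho^4}=\frac{4b^2d(3\sigma^2+1)^2}{k^4}\le\frac{C(\epsilon^4\nu^2+\epsilon^{-4})}{k^4}\le\frac{C\omega\nu^2}{k^4}.$$
Fact 3.1 and a union bound over $k$ show that $\sup_\rho|G_\rho|$ is small.

**Step 2: the lower bound.** Let $\rho_*$ minimize the convex function $A_m$, and put $u_i(\rho)=m_i/(\rho+|m_i|)$. Since $A_m'(\rho)=\kappa^2-|u(\rho)|_2^2$, the vector $u=u(\rho_*)$ satisfies $|u|_2^2\le\kappa^2$, with equality if $\rho_*>0$. Consequently,
$$T(m)=\rho_*|u|_2^2+u\cdot m=\sum_i(2u_im_i-u_i^2|m_i|).$$
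For every grid point $\rho$,
$$\frac{m_i^2}{a_i}=2u_im_i-u_i^2a_i+a_i(v_i-u_i)^2,\qquad\rho\le a_i\le\rho+|m_i|+|\xi_i''| .$$
Substitution in (11) gives
$$\hat A(\rho)\ge T(m)-\sum_iu_i^2|\xi_i''|+u\cdot\eta+\big\{\rho|v-u|_2^2+(v-u)\cdot\eta\big\}+G_\rho .$$
The sum has mean at most $\kappa^2\sigma$ and, since $|u_i|\le1$, variance at most $\kappa^2\sigma^2$. The term $u\cdot\eta$ is centered, with variance at most $2\kappa^2\sigma^2$. Both are small by (10).

The expression in braces is at least $-(e_\rho\cdot\eta)^2/(4\rho)$, where $e_\rho$ is the unit vector along $v-u$, or zero if $v=u$. This vector depends only on $D''$, so $\mathbb E(e_\rho\cdot\eta)^4\le12\sigma^4+2\sigma^2$. Therefore
$$\mathbb P\Big(\sup_\rho\frac{(e_\rho\cdot\eta)^2}{4\rho}>t\sqrt\nu\Big)\le\sum_{k\ge1}\frac{C(\sigma^4+\sigma^2)}{k^2\rho_0^2t^2\nu}\le\frac{C(\epsilon^4+1/\nu)}{t^2}\le\frac{C\omega}{t^2}.$$
Thus $(T(m)-\hat T)_+$ is small.

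**Step 3: the upper bound.** Take the grid point $\rho\in(\rho_*,\rho_*+\rho_0]$ and let $w=u(\rho)$. Then $|w|_2^2\le\kappa^2$ and $A_m(\rho)\le T(m)+\sqrt\nu$. Since $(\rho+|m_i|)/a_i\le1+|\xi_i''|/\rho_0$,
$$\frac{m_i^2}{a_i}-\frac{m_i^2}{\rho+|m_i|}=w_i^2\,\frac{\rho+|m_i|}{a_i}\,(|m_i|-|D_i''|)\le w_i^2\zeta_i,\qquad\zeta_i=|\xi_i''|+\frac{|\xi_i''|^2}{\rho_0}.$$
By (10), the mean of $\sum w_i^2\zeta_i$ is at most $\kappa^2(\sigma+\sigma^2/\rho_0)=(\sqrt{2b}+2b)\sqrt\nu$. Its variance is at most
$$2\kappa^2\{\sigma^2+2b(3\sigma^2+1)\}\le C\omega\nu .$$
Also $|v_i|\le|w_i|(1+|\xi_i''|/\rho_0)$, so
$$\mathbb E(v\cdot\eta)^2\le4\sigma^2\kappa^2(1+2b)\le C\omega\nu .$$
By (11) and Step 1, $(\hat T-T(m))_+$ is small. Finally, $T(m)=\nu T(\mu)$. □

**The class.** For $j\ge1$, take the block $\mathcal K_j$ with
$$\epsilon_j=2^{-j},\qquad d_j=1+\lfloor H(\epsilon_j/32)\rfloor,$$
and let $\mathcal X=\bigcup_j\mathcal K_j$. We index the other block quantities by $j$ as well. Since $b_j\le2\epsilon_j^4\max\{1,H(\epsilon_j/32)\}$, condition (2) gives
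$$\sum_je^{-C/b_j}<\infty\quad\text{for some }C.\tag{12}$$
In particular, the $b_j$ are bounded.

Under $P$ we have $\mathcal S=\mathcal X$ and $g_x=-Yx(U)/2$. The centered losses therefore contain an isometric copy of a cube of side $\epsilon_j$ in $\mathbb R^{d_j}$, with norm $|\cdot|_2/\sqrt{d_j}$. In that norm, a ball of radius $\epsilon_j/16$ has volume at most
$$(\sqrt{2\pi e}\,\epsilon_j/16)^{d_j}\le(\epsilon_j/e)^{d_j}.$$
Hence $H^*(\epsilon)\ge d_j\ge H(\epsilon)$ for $\epsilon\in[\epsilon_j/32,\epsilon_j/16]$. These intervals cover $(0,1/32]$.

**The estimator.** Set $\nu=n/6$. Draw the three Poisson sizes, and take the samples to be consecutive stretches of an infinite IID sequence. Their total size exceeds $n$ with probability at most $2/n$, and on that event we output $1/2$. Otherwise, for $n\ge24$, we output
$$\tilde\psi_n=\frac12-\frac1{2\nu}\max_{j:\,4^j\le\nu}\hat T_j .$$
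The target is $\psi(Q)=\frac12-\frac12\sup_jT_j(\mu^{(j)})$. For an omitted block, (9) and $|\mu_i^{(j)}|\le2/d_j$ give
$$0\le T_j(\mu^{(j)})\le4\epsilon_j<4/\sqrt\nu .$$
Over the retained blocks, $\sum_j\omega_j\le1/3+4/3$. Lemma A.2 and a union bound now give, uniformly over $Q\in\mathcal Q(1)$ and $t\ge1$,
$$Q^n\big(\sqrt n\,|\tilde\psi_n-\psi(Q)|>Ct\big)\le C\sum_je^{-ct^2/b_j}+\frac C{t^2}+\frac2n .$$
By (12) and dominated convergence, the series tends to zero as $t\to\infty$. This proves R1. □

### A.4. Corollaries 4.4 and 4.5

For Corollary 4.4, let $P$ have covariate law $P_U$ and independent fair labels. Then $H^*(\epsilon)$ is the $\mathcal L^2(P_U)$ entropy of $\mathcal X$ at radius $2\epsilon$. Every law in $\mathcal Q_0(a)$ has covariate law $P_U$, because each $g_x$ is odd in $Y$. The assumed estimator therefore yields R3 with $\mathcal Q_0$, and Theorem 4.2 applies. The converse follows from Theorem 4.3, since every conditional law of $Y$ gives an element of $\mathcal Q(1)$.

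For Corollary 4.5, let $j$ be the least index with $d_j\ge n$. For large $n$ we have $H_{\rm c}(\epsilon_j/16)<d_{j-1}<n$, so
$$\epsilon_j\ge c(n\log\log n)^{-1/4}.$$
The number of cells containing exactly one observation has mean $n(1-1/d_j)^{n-1}\ge n/e$. Changing one observation changes this number by at most two. By the bounded differences inequality, it exceeds $n/3$ with probability tending to one. On that event, choosing $x\in\{\pm\epsilon_j\}^{d_j}$ to match the signs of the label sums gives $\hat\psi_n\le1/2-\epsilon_j/6$. □

### A.5. Proposition 4.6

Put $h_0=H(1)$, $h_j=H(2^{-j})-H(2^{1-j})$ for $j\ge1$, and $N_j=\lfloor e^{h_j}\rfloor$. Under $P$, let $z=(z_{j,k})_{j\ge0,\,k\in[N_j]}$ consist of independent fair signs. Define
$$\mathcal X=\prod_{j\ge0}[N_j],\qquad l(x,z)=\frac12+\frac1{16}\sum_{j\ge0}2^{-j}z_{j,x_j}.$$
Fixing $x_0,\dots,x_j$ determines a bracket of width $2^{-j-3}$. For $\epsilon\in(2^{-j-1},2^{-j}]$, it follows that $\log N_{[]}(\epsilon)\le H(2^{-j})\le H(\epsilon)$.

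Since $\sqrt{H(2^{-j})}\le\sum_{i\le j}\sqrt{h_i}$ and $\log N_j\ge h_j-\log2$, the series $\sum2^{-j}\sqrt{\log N_j}$ diverges. It still diverges when restricted to indices with $\log N_j\ge j$. Put $a_j^2=\frac12\log N_j$. Given $r$ and $j_0$, choose a finite set $\mathcal J$ of such indices, all at least $j_0$, with $\sum_{\mathcal J}2^{-j}a_j\ge16r$. For large $n$, the laws
$$Q_x=\prod_{j\in\mathcal J}\big(1-a_jz_{j,x_j}/\sqrt n\big)\,P$$
lie in $\mathcal Q(A/\sqrt n)$ for a fixed $A$, and satisfy $\psi(Q_x)\le\psi^*-r/\sqrt n$. The $P^n$-density $L$ of the uniform mixture of the $Q_x^n$ satisfies
$$P^nL^2=\prod_{j\in\mathcal J}\Big\{1+\frac{(1+a_j^2/n)^n-1}{N_j}\Big\}\le\exp\Big(\sum_{j\ge j_0}e^{-j/2}\Big).$$
R3 would imply $q-p\le(P^nL^2-1)^{1/2}$, which fails for large $j_0$. □

### A.6. Corollaries 5.2–5.4

**Corollary 5.2.** If $\epsilon>1/2$, the covering number is one and there is nothing to prove. Otherwise choose $J\ge1$ with $\epsilon/2<2^{-J}\le\epsilon$. Either $\Delta>\epsilon^2/512$, or Theorem 5.1 applies. In the latter case, the last term of (4) gives $\log N(\epsilon,\mathcal S^\Delta)\le Cn^2\Delta^4/\epsilon^4$. □

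**Corollary 5.3.** Since $\mathcal X$ is finite, $H^*$ is the entropy of $\mathcal S$. By (8), $H^*(\epsilon)\le Cr^4/\epsilon^4$. Dudley's bound $\mathbb E\sup_{\mathcal S}F\le C\int_0^1\sqrt{H^*}$ (Ledoux & Talagrand, 1991, Thm. 11.17) then yields
$$|\mathbb EF^*|\le C\int_0^\infty\min\{\sqrt{\log|\mathcal S|},\ r^2/\epsilon^2\}\,d\epsilon\le Cr(\log|\mathcal S|)^{1/4}.$$

For sharpness, take $\epsilon=d^{-1/4}$ and the step functions $\mathcal X=\{\pm\epsilon\}^d$, with $P$ as in Theorem 4.3. Then $|\mathbb EF^*|=d^{1/4}/\sqrt{2\pi}$. Under $P$ we have $T(\mu)=0$. By (9), $\psi(Q)\le\psi^*-r/\sqrt n$ implies $T(\mu)\ge2r/\sqrt n$. Lemma A.2, with $b=1$ and $\nu=n/6$, shows that rejecting when $\hat T/\nu>r/\sqrt n$ gives R3 with $(p,q)=(1/4,3/4)$ and a universal $r$. □

**Corollary 5.4.** Consider the loss $l'(x,z)=\{1+l(x,z)-l(x_0,z)\}/2$. Its minimum risk under $Q$ is
$$\tfrac12-\tfrac12\{Q\,l(x_0,\cdot)-\psi(Q)\},$$
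and its limiting entropy at radius $\epsilon/2$ is $H^*(\epsilon)$. If $H^*(\epsilon)=0$, take $Q=P$. Otherwise let $\phi$ be the probability of selecting $\mathcal X$, and let $\Delta$ be a sufficiently small universal multiple of $\min\{\epsilon^2,\epsilon H^*(\epsilon)^{1/4}/\sqrt n\}$. The conclusion of Corollary 5.2 then fails for $l'$ at radius $\epsilon/2$. Its power hypothesis must therefore fail, which supplies the required $Q$. □
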